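# Existence and regularity of minimizers for the piecewise smooth Chan–Vese model of image segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piecewise smooth Chan–Vese model divides an image into two phases and fits a smooth function on each. We determine the local structure of its minimizers in the plane. First we show that the usual phase-field scheme Γ-converges to a relaxed energy in which discontinuities inside a phase are counted twice. Our main result is the counterpart of the Mumford–Shah conjecture for this energy. For every bounded grey-scale or colour image, the edge set of every minimizer is locally the union of at most two $C^{1,1}$ curves, and the gradient is locally bounded. Edges may cross, but they have no free ends and no $120^\circ$ junctions. The regularity is optimal and every crossing angle occurs. As consequences, the unrelaxed model has a minimizer for every continuous image, and additional level set functions never lower the minimal energy.

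**AMSC:** 49J45, 49N60, 49Q20, 68U10.

**Keywords:** Chan–Vese model, free discontinuity problems, regularity, Γ-convergence, image segmentation.

## 1. Introduction

Image segmentation asks for a division of a picture into roughly homogeneous regions. Variational methods find these regions by minimizing an energy. The regularity theory of that energy therefore decides which shapes a method can return.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $u_0\in L^\infty(\Omega;\mathbb R^m)$ be the image, and let $\mu,\nu>0$. Mumford and Shah [20] proposed to minimize
$$\mathcal E^{MS}(u,C)=\int_\Omega|u-u_0|^2\,dx+\mu\int_{\Omega\setminus C}|\nabla u|^2\,dx+\nu\mathcal H^{d-1}(C).$$
Existence was proved in [12]. Mumford and Shah conjectured that in the plane an optimal $C$ consists of regular arcs, which may end or meet in threes at $120^\circ$. After work of Bonnet [5], David and Léger [10] and many others (see [13]), proofs of this conjecture were given in 2026 in [11, 21].

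In computations the edge set is often required to be the boundary of a region $E$, as in the piecewise constant model of Chan and Vese [8]. The piecewise smooth version, due to Vese and Chan [23] and to Tsai, Yezzi and Willsky [22], is the case $p=2$ of
$$\mathcal E^{PS}(E,c^{(1)},c^{(2)})=\int_E e(c^{(1)})\,dx+\int_{\Omega\setminus E}e(c^{(2)})\,dx+\nu\operatorname{Per}(E;\Omega),\tag{1.1}$$
where $e(c)=|c-u_0|^p+\mu|\nabla c|^p$ and $1<p<\infty$. To represent triple junctions, Vese and Chan also use several level set functions and add the lengths of their zero sets. By the four colour theorem, two should suffice. This length term is known to count some edges twice [4, 23].

A standard regularization, in the spirit of Ambrosio and Tortorelli [3], replaces $\chi_E$ by a phase field $v\in W^{1,2}(\Omega)$. For $c^{(i)}\in W^{1,p}(\Omega;\mathbb R^m)$ it reads
$$\mathcal E_\varepsilon(v,c^{(1)},c^{(2)})=\int_\Omega\big(e(c^{(1)})|v|+e(c^{(2)})|1-v|\big)dx+\frac{\nu}{c_W}\mathcal E^{GL}_\varepsilon(v),\tag{1.2}$$
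where $\mathcal E^{GL}_\varepsilon(v)=\int_\Omega(\varepsilon|\nabla v|^2+\varepsilon^{-1}W(v))\,dx$ and $c_W=2\int_0^1\sqrt W$.

**Assumption 1.1.** The potential $W:\mathbb R\to[0,\infty)$ is continuous, vanishes exactly at $0$ and $1$, and grows at least linearly at infinity.

Fonseca, Kreusser, Schönlieb and Thorpe [14] drew attention to the lack of analytical results on minimizers of (1.1). They studied the Γ-limit of a variant of (1.2), with normalized weights and with Hajłasz seminorms in place of the gradient terms. Their convergence result for minimizers assumes a density bound on the limiting interface. The limit of (1.2) itself, and the existence and shape of minimizers of (1.1), are the subject of this paper.

### 1.1. Contributions

A thin layer of one phase can collapse to a crack inside the other. Let $\mathcal A$ be the set of pairs $(u,E)$ such that $E$ has finite perimeter in $\Omega$, $u\in GSBV(\Omega;\mathbb R^m)\cap L^p$, $\nabla u\in L^p$ and $\mathcal H^{d-1}(J_u)<\infty$. On $\mathcal A$ define
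$$\ell=\mathcal H^{d-1}\llcorner\partial^*E+2\,\mathcal H^{d-1}\llcorner(J_u\setminus\partial^*E),\qquad \mathcal E(u,E)=\int_\Omega e(u)\,dx+\nu\,\ell(\Omega),$$
and put $\mathcal E=+\infty$ otherwise. We write $(v_n,c_n^{(1)},c_n^{(2)})\to(u,E)$ if $v_n\to\chi_E$ in $L^1$, $c_n^{(1)}\to u$ in measure on $E$, and $c_n^{(2)}\to u$ in measure on $\Omega\setminus E$.

**Theorem 1.2.** As $\varepsilon\to0$, the functionals $\mathcal E_\varepsilon$ Γ-converge to $\mathcal E$, and sequences of bounded energy have convergent subsequences. In particular $\mathcal E$ has a minimizer, and every asymptotically minimizing sequence for (1.2) has a subsequence converging to one.

The factor two is expected from the one-phase relaxation theorem of Braides, Chambolle and Solci [6]. Our main result describes the minimizers.

**Theorem 1.3.** Let $d=p=2$ and $m\ge1$. Let $(u,E)$ minimize $\mathcal E$, and let $K$ be the support of $\ell$ in $\Omega$. Then $\nabla u\in L^\infty_{\rm loc}(\Omega)$. Every $x\in K$ has a neighbourhood in which
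$$K=\Gamma_1\quad\text{or}\quad K=\Gamma_1\cup\Gamma_2,\qquad \ell=\sum_i\mathcal H^1\llcorner\Gamma_i,$$
where each $\Gamma_i$ is an embedded $C^{1,1}$ curve through $x$ with no endpoint in that neighbourhood.

If $\Omega$ is a rectangle, then $\nabla u\in L^\infty(\Omega)$ and $\overline K$ is a finite union of $C^{1,1}$ arcs. Those that reach $\partial\Omega$ meet it orthogonally, away from the corners.

The two curves may cross or touch. There are no crack tips, and no points where exactly three arcs meet at positive angles. Appendix A shows that any two transversal closed $C^{1,1}$ curves form the edge set of a minimizer. The singularities thus differ from those of $\mathcal E^{MS}$, and the results of [11, 21] do not apply. Related work on one-phase problems, such as [7], concerns a second phase that carries no function.

The unrelaxed model with $k$ level set functions is
$$\mathcal E^k(u,E_1,\dots,E_k)=\int_\Omega e(u)\,dx+\nu\sum_{i=1}^k\operatorname{Per}(E_i;\Omega),$$
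where $u\in GSBV$ satisfies $\mathcal H^{d-1}(J_u\setminus\bigcup_i\partial^*E_i)=0$. For $k=1$ this is (1.1), with each $c^{(i)}$ defined on its own phase.

**Corollary 1.4 (Minimizers of the unrelaxed models).**

(a) For every $k\geq1$, $\inf\mathcal E^k=\min\mathcal E$. If $(u,E_1,\dots,E_k)$ minimizes $\mathcal E^k$, then $(u,E_1\triangle\cdots\triangle E_k)$ minimizes $\mathcal E$, with $\ell=\sum_i\mathcal H^{d-1}\llcorner\partial^*E_i$. For $d=p=2$ its edge set is therefore described by Theorem 1.3.

(b) Let $d=p=2$, and let $u_0$ be continuous or belong to $W^{1,1}$. Then every minimizer of $\mathcal E$ satisfies $\mathcal H^1(K\setminus\partial^*E)=0$. Hence (1.1) has a minimizer, with open phases and $c^{(i)}\in W^{1,2}$ on each phase.

We do not claim that the double points are finite in number. Nor do we decide whether (b) holds for all bounded images.

### 1.2. Overview

Section 2 collects known results, and Section 3 proves Theorem 1.2. Section 4 shows that every blow-up limit consists of one or two lines. It uses Deangelis's translation argument [11] and Bonnet's monotonicity formula [5], together with competitors that insert one phase into the other. Section 5 proves Theorem 1.3 and Corollary 1.4. The main difficulty there is the double line, near which we must exclude both holes in the edge set and narrow necks between its two sheets.

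## 2. Definitions and preliminary results

### 2.1. Notation

We follow [2] for $BV$, $SBV$ and $GSBV$. Thus $\nabla u$ is the approximate gradient, $[u]=u^+-u^-$ is the jump, $D^ju$ is the jump part of $Du$, and $E^{(t)}$ is the set of points where $E$ has density $t$. The *colour* of a point is the value of $\chi_E$. Operations on $\mathbb R^m$-valued maps are understood componentwise.

In the plane, $Q_r(x)=x+(-r,r)^2$ and $(a,b)^\perp=(-b,a)$. Unit tangents and normals are denoted by $\tau$ and $\mathbf n$. We fix $\kappa=1/10$, and a *graph* is the graph of a $\kappa$-Lipschitz function.

### 2.2. Special functions of bounded variation

**Theorem 2.1** ([2, Theorems 4.7 and 4.36]). Let $z_n\in GSBV$, with $\|z_n\|_p+\|\nabla z_n\|_p+\mathcal H^{d-1}(J_{z_n})$ bounded. A subsequence converges in measure to some $z\in GSBV$ with $\mathcal H^{d-1}(J_z)<\infty$, and $\nabla z_n\rightharpoonup\nabla z$ in $L^p$. If the $z_n$ are uniformly bounded, then also $D^jz_n\overset*\rightharpoonup D^jz$.

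**Theorem 2.2** ([9, Theorem 3.1]). Let $B$ be a ball and $z\in SBV(B;\mathbb R^k)\cap L^\infty$, with $\nabla z\in L^p$ and $\mathcal H^{d-1}(J_z)<\infty$. There are uniformly bounded $z_j\to z$ in $L^1$, with $\nabla z_j\to\nabla z$ in $L^p$, that have the following properties. The set $J_{z_j}$ agrees up to a null set with a finite union $P_j$ of $(d-1)$-simplices intersected with $B$. Off $P_j$, the map $z_j$ is smooth with bounded derivatives. Finally,
$$\limsup_j\int_{\overline A\cap J_{z_j}}\phi(z_j^+,z_j^-)\,d\mathcal H^{d-1}\le\int_{\overline A\cap J_z}\phi(z^+,z^-)\,d\mathcal H^{d-1}$$
for every open $A\Subset B$ and every bounded, symmetric, upper semicontinuous $\phi\ge0$.

**Theorem 2.3** (Jump transfer, [16, Theorem 2.1]). Let $z_n,z,\varphi\in SBV(\mathbb R^2)$ be supported in a fixed ball. Suppose that $z_n\to z$ in $L^1$, that $|\nabla z_n|$ converges weakly in $L^1$, that $\nabla\varphi\in L^2$, and that $J_z$ and $J_\varphi$ have finite length. Then there are $\varphi_n\in SBV$, supported in a fixed ball, with $\nabla\varphi_n\to\nabla\varphi$ in $L^2$ and
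$$\limsup_n\mathcal H^1(J_{\varphi_n}\setminus J_{z_n})\le\mathcal H^1(J_\varphi\setminus J_z).$$

### 2.3. The Ginzburg–Landau functional

By [15, 19], a sequence with $\varepsilon_n\to0$ and bounded $\mathcal E^{GL}_{\varepsilon_n}$ has a subsequence converging in $L^1$ to some $\chi_E\in BV$. Conversely, each such $\chi_E$ is the limit of functions $0\le v_n\le1$ with $\mathcal E^{GL}_{\varepsilon_n}(v_n)\to c_W\operatorname{Per}(E;\Omega)$. The coarea formula gives
$$\mathcal E^{GL}_\varepsilon(v)\ge\int_0^12\sqrt{W(s)}\,\operatorname{Per}(\{v>s\};\Omega)\,ds.\tag{2.1}$$

## 3. Γ-convergence of the phase-field scheme

Fix $\varepsilon_n\to0$. Theorem 1.2 follows from the next three results.

**Theorem 3.1 (Compactness).** A sequence of bounded energy has a subsequence converging to some $(u,E)\in\mathcal A$.

*Proof.* We may assume $v_n\to\chi_E$. By (2.1) there are $s_n\in(1/4,3/4)$ such that the sets $\{v_n>s_n\}$ have bounded perimeters. These sets converge to $E$. Apply Theorem 2.1 to the function equal to $c_n^{(1)}$ on $\{v_n>s_n\}$ and to $c^{(2)}_n$ elsewhere. ∎

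**Theorem 3.2 (Liminf inequality).** If $(v_n,c_n^{(1)},c_n^{(2)})\to(u,E)$, then $\mathcal E(u,E)\le\liminf_n\mathcal E_{\varepsilon_n}(v_n,c_n^{(1)},c_n^{(2)})$.

*Proof.* We may assume that each of the three terms in (1.2) has a finite limit, so $(u,E)\in\mathcal A$. By (2.1) and Fatou's lemma, $\Pi(s)=\liminf_n\operatorname{Per}(\{v_n>s\};\Omega)$ is finite for a.e. $s\in(0,1)$. Fix such an $s$ and put $E_n=\{v_n>s\}$. Pass to a subsequence that realizes $\Pi(s)$ and satisfies $|D\chi_{E_n}|\overset*\rightharpoonup\pi$.

Theorem 2.1, applied to $\chi_{E_n}c_n^{(1)}$, gives $\lim\int e(c_n^{(1)})|v_n|\ge s\int_Ee(u)$. Likewise $\lim\int e(c_n^{(2)})|1-v_n|\ge(1-s)\int_{\Omega\setminus E}e(u)$. Letting $s\to1$ in the first inequality and $s\to0$ in the second gives the bulk terms.

For $\beta\in C_c^1(\mathbb R^m;[-1,1])$ we have $|D^j(\chi_{E_n}\beta(c_n^{(1)}))|\le|D\chi_{E_n}|$. Hence $\pi\ge|\beta(u^+)-\beta(u^-)|\,\mathcal H^{d-1}$ on $J_u\cap E^{(1)}$. Taking the supremum over a countable dense family of $\beta$ gives $\pi\ge2\mathcal H^{d-1}$ there. The same holds on $J_u\cap E^{(0)}$, and $\pi\ge\mathcal H^{d-1}$ on $\partial^*E$. So $\Pi(s)\ge\ell(\Omega)$, and (2.1) completes the proof. ∎

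**Theorem 3.3 (Limsup inequality).** Every $(u,E)\in\mathcal A$ is a limit of triples $(\chi_{E_j},c_j^{(1)},c_j^{(2)})$, with $c_j^{(i)}$ Lipschitz on $\overline\Omega$, along which $\limsup\mathcal E^{PS}\le\mathcal E(u,E)$. Consequently $(u,E)$ has a recovery sequence for $\mathcal E_{\varepsilon_n}$.

*Proof.* The second statement follows from the first by Section 2.3 and a diagonal argument.

By truncation we may assume that $u$ is bounded. Extend $(u,\chi_E)$ by reflection and cutoff to a larger ball, with no jump on $\partial\Omega$. Let $(u_j,z_j)$ and $P_j$ be given by Theorem 2.2. Order the traces so that $z_j^-\le z_j^+$, and consider the parts of $P_j\cap\overline\Omega$ on which
$$z_j^-\ge\tfrac34;\qquad z_j^+\le\tfrac14;\qquad z_j^-<\tfrac14\text{ and }z_j^+>\tfrac34;\qquad\text{some trace lies in }[\tfrac14,\tfrac34].$$
Up to $o(1)$, their measures are at most $\mathcal H^{d-1}(J_u\cap E^{(1)})$, $\mathcal H^{d-1}(J_u\cap E^{(0)})$, $\operatorname{Per}(E;\Omega)$ and $0$, respectively. Since $\int_\Omega|\nabla z_j|\to0$, the coarea formula gives $s_j\in(1/3,2/3)$ such that $E_j=\{z_j>s_j\}$ has perimeter at most $\operatorname{Per}(E;\Omega)+o(1)$.

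Let $\eta$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/3,\infty)$. The function $\eta(z_j)u_j$ equals $u_j$ on $E_j$. We remove its jump on all but a small portion of the third part above. To do so, extend its nonzero trace along the normal into the side where $z_j<1/4$, and multiply this extension by a cutoff. The result $c^{(1)}$ is bounded, has bounded gradient, and equals $u_j$ on $E_j$. It is locally Lipschitz on $\overline\Omega$ away from a compact set $\Sigma_1\subset P_j$ with
$$\mathcal H^{d-1}(\Sigma_1)\le\mathcal H^{d-1}(J_u\cap E^{(1)})+o(1).$$
Construct $c^{(2)}$ and $\Sigma_2$ symmetrically.

Each $\Sigma_i$ lies in finitely many hyperplanes. It therefore has open neighbourhoods $O_i$ of arbitrarily small volume and of perimeter at most $2\mathcal H^{d-1}(\Sigma_i)+1/j$. Remove $O_1$ from $E_j$, and multiply $c^{(1)}$ by a cutoff that vanishes near $\Sigma_1$ and equals $1$ off $O_1$. Then add $O_2$ to the set and cut off $c^{(2)}$ in the same way. Both functions are now Lipschitz. If first $|O_1|$ and then $|O_2|$ is chosen small enough, the bulk energy grows by at most $1/j$. ∎

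## 4. Blow-up limits of planar minimizers

From now on $d=p=2$ and $(u,E)$ minimizes $\mathcal E$. After multiplying $u$ and $u_0$ by $\sqrt{\mu/\nu}$, the energy is proportional to $\mu^{-1}\int|u-u_0|^2+\mathcal F(\Omega)$, where
$$\mathcal F(A)=\mathcal D(A)+\ell(A),\qquad\mathcal D(A)=\int_A|\nabla u|^2\,dx.$$
We work in a fixed disc $B_*\Subset\Omega$ centred on $K$. Constants may depend on $B_*$ and on the data. Put $J=J_u\cup\partial^*E$ and $d_K=\operatorname{dist}(\cdot,K)$.

### 4.1. First variations and density estimates

Projection onto the ball of radius $\|u_0\|_\infty$ in $\mathbb R^m$ increases no term of the energy, and $|u|\le\|u_0\|_\infty$. Every pair that agrees with $(u,E)$ outside a disc $\overline B_r$ therefore has energy $\mathcal F'$ with
$$\mathcal F(\overline B_r)\le\mathcal F'(\overline B_r)+Cr^2.\tag{4.1}$$
A pair that is constant in the disc gives $\mathcal F(\overline B_r)\le Cr$.

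Let $g=\mu^{-1}(u-u_0)$. For compactly supported $\varphi\in SBV\cap L^\infty$ with $\nabla\varphi\in L^2$ and $\mathcal H^1(J_\varphi\setminus J)=0$, minimality gives
$$\int(\nabla u\cdot\nabla\varphi+g\varphi)\,dx=0.\tag{4.2}$$
A deformation $\mathrm{Id}+tX$ changes the fidelity term by at most $C|t|\int|X|\,d|Du|+o(t)$. Hence the measure
$$\mathbb T=(|\nabla u|^2I-2\nabla u^T\nabla u)\,dx+\tau\otimes\tau\,\ell$$
satisfies
$$|\operatorname{div}\mathbb T|\le C|Du|,\qquad|Du|(B_r)\le Cr.\tag{4.3}$$

The next lemma adapts a planar argument for $\mathcal E^{MS}$; see [10, 13].

**Lemma 4.1.** There is $c>0$ such that $\ell(B_r(x))\ge cr$ for all $x\in K\cap B_*$ and all small $r$.

*Proof.* Put $Z(r)=\mathcal D(B_r(x))+\frac12\ell(B_r(x))$. For a.e. $\rho$ with $\partial B_\rho\cap J=\emptyset$, the colour is constant on $\partial B_\rho$ and $u\in W^{1,2}(\partial B_\rho)$. Comparison with the harmonic extension, and (4.3) tested with radial fields, give
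$$\mathcal F(B_\rho)\le\rho\int_{\partial B_\rho}|\partial_\tau u|^2+C\rho^2,\qquad\rho\int_{\partial B_\rho}\big(|\partial_\tau u|^2-|\partial_{\mathbf n}u|^2\big)=\ell(B_\rho)+O(\rho^2).$$
Together they yield $Z(\rho)\le\frac\rho2\int_{\partial B_\rho}|\nabla u|^2+C\rho^2$.

Suppose $\ell(B_r)\le r/50$. Such radii then fill a subset of $(3r/4,r)$ of measure at least $0.23r$. So $0.46\,Z(3r/4)\le Z(r)-Z(3r/4)+Cr^2$, and
$$\frac{Z(3r/4)}{3r/4}\le\frac{14}{15}\,\frac{Z(r)}r+Cr.\tag{4.4}$$
If $Z(r)<r/100$ and $r$ is small, (4.4) can be iterated indefinitely, at $x$ and at all nearby centres. Then $\ell$ has density zero near $x$, so $x\notin K$. If only $\ell(B_r)\le(3/4)^kr/50$, we can still apply (4.4) $k$ times. For a large fixed $k$ this leads to the previous case. ∎

It follows that $\mathcal H^1(K\setminus J)=0$. Off $K$, the colour is locally constant and $\Delta u=g$. A covering argument and interior estimates give
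$$|\{d_K\le\rho\}\cap B_r|\le C\rho r,\qquad|\nabla u|\le Cd_K^{-1/2}.\tag{4.5}$$

### 4.2. Two potentials

Let $\mathcal N\in C^{1,1/2}$ solve $\Delta\mathcal N=g$ in $B_*$. By (4.2) there is a *stream function* $\psi\in W^{1,2}(B_*;\mathbb R^m)$ with
$$\nabla\psi=(\nabla u-\nabla\mathcal N)^\perp.$$
It is harmonic off $K$, and belongs to $C^{1/2}$ by Morrey's lemma. Suppose $K$ contains a graph $\Gamma$. Testing (4.2) with smooth functions restricted to one side of $\Gamma$ gives
$$\partial_\tau\psi=\pm\partial_{\mathbf n}\mathcal N\quad\text{on }\Gamma.\tag{4.6}$$
In particular $\psi$ is Lipschitz along $\Gamma$.

Let $S$ be the gradient of the Newtonian potential of $(\operatorname{div}\mathbb T)\llcorner B_*$. By (4.3) and (4.5), $|S|\le C(1+|\log d_K|)\le Cd_K^{-1/2}$. Since $\mathbb T-S$ is divergence free, there is $w\in BV(B_*;\mathbb R^2)$ with $Dw=\operatorname{cof}(\mathbb T-S)$, that is,
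$$Dw=(2\nabla u^T\nabla u-|\nabla u|^2I-\operatorname{cof}S)\,dx+\mathbf n\otimes\mathbf n\,\ell.\tag{4.7}$$
This is a local form of Léger's formula [18]. The jump of $w$ records both the normal and the multiplicity of $K$.

### 4.3. Compactness of blow-up sequences

Let $r_n\to0$, and let $x_n$ lie in a compact subset of $B_*$ with $d_K(x_n)\le Cr_n$. The corresponding *blow-up sequence* is
$$u_n=r_n^{-1/2}u(x_n+r_n\,\cdot),\qquad w_n=w(x_n+r_n\,\cdot),\qquad E_n=\frac{E-x_n}{r_n},\qquad K_n=\frac{K-x_n}{r_n}.$$
We rescale $\psi$ and $\mathcal N$ like $u$. On bounded sets, the error in (4.1), $g_n$, $\nabla\mathcal N_n$ and $d_{K_n}^{1/2}S_n$ tend to zero. Along a subsequence the following hold.

- $K_n\to K_\infty\neq\emptyset$ locally in the Hausdorff distance, and $E_n\to E_\infty$ locally in measure.
- $\ell_n\overset*\rightharpoonup\ell_\infty$, with $cr\le\ell_\infty(B_r(x))\le Cr$ for $x\in K_\infty$.
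- $\nabla u_n\to\nabla u_\infty$ locally uniformly off $K_\infty$, where $u_\infty$ is harmonic.
- $|\nabla u_n|^2dx\overset*\rightharpoonup|\nabla u_\infty|^2dx+\sigma$, with $0\le\sigma\le C\mathcal H^1\llcorner K_\infty$.
- Up to constants, $\psi_n\to\psi_\infty$ locally uniformly, and $w_n\to w_\infty\in BV_{\rm loc}$ in $L^1_{\rm loc}$ and locally uniformly off $K_\infty$.

We call these data a *blow-up limit*. By a diagonal argument, any limit of rescalings of a blow-up limit about a point of $K_\infty$ is again a blow-up limit.

**Lemma 4.2.** Suppose $K_\infty=\{x_2=0\}$ and $\nabla u_\infty=0$. Put $\theta=1$ if the two half-planes have different colours, and $\theta=2$ otherwise. Then $\sigma=0$ and $\ell_\infty=\theta\mathcal H^1\llcorner K_\infty$. If $\theta=2$, then $\liminf_n|u_n(e_2)-u_n(-e_2)|>0$.

*Proof.* Let $R=I\times(-\delta,\delta)$, with $I$ a bounded interval. Redefine $(u_n,E_n)$ in the two halves of $R$ by reflection across $x_2=\pm\delta$. The new energy in $\overline R$ is at most $\theta|I|+8\delta+o(1)$. Thus $\ell_\infty+\sigma\le\theta\mathcal H^1\llcorner K_\infty$. If $\theta=1$, almost every vertical segment of $R$ meets $\partial^*E_n$, and we are done.

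Let $\theta=2$. If $u_n(e_2)-u_n(-e_2)\to0$ along a subsequence, affine interpolation across $R$ costs only $8\delta+o(1)$. This gives $\ell_\infty=0$, a contradiction. Almost every vertical segment that meets $J_n$ does so with total multiplicity at least $2$, because its ends have the same colour. On almost every other segment, $\int|\partial_2u_n|^2\ge c/\delta$. The latter segments therefore project to a set of measure at most $C\delta$. Hence $\ell_\infty\ge2\mathcal H^1\llcorner K_\infty$. ∎

A *test function* is a map $\varphi\in SBV(\mathbb R^2;\mathbb R^m)$ with bounded support, $\nabla\varphi\in L^2$ and $\mathcal H^1(J_\varphi)<\infty$.

**Lemma 4.3.** In every blow-up limit, $K_\infty$ is rectifiable, $\sigma=0$, and $\ell_\infty=\theta\mathcal H^1\llcorner K_\infty$ with $\theta\in\{1,2\}$. Formula (4.7) holds in the limit with $S=0$.

Let $\varphi$ be a test function. Let $\Phi$ be a diffeomorphism that is the identity off a compact set and is locally a translation near $K_\infty$. Then
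$$\int\Big(|(\nabla u_\infty+\nabla\varphi)(D\Phi)^{-1}|^2\det D\Phi-|\nabla u_\infty|^2\Big)dx\ge-2\operatorname{Lip}(\Phi)\,\mathcal H^1(J_\varphi\setminus K_\infty).\tag{4.8}$$

*Proof.* Taking traces in (4.7) gives $\operatorname{div}w_\infty=\ell_\infty$. On a set of locally finite length, the derivative of a $BV$ function reduces to its jump part. Hence $K_\infty=J_{w_\infty}$ up to a null set, and $K_\infty$ is rectifiable.

At $\mathcal H^1$-a.e. $x\in K_\infty$, the measures $\ell_\infty$ and $\sigma$ blow up to constant multiples of length on a line, and $\int_{B_r(x)}|\nabla u_\infty|^2=o(r)$. By the lower density bound, $K_\infty$ blows up to the same line. Lemma 4.2, applied to a diagonal sequence, gives $\sigma=0$ and $\theta\in\{1,2\}$.

Consequently $\nabla u_n$ converges in $L^2_{\rm loc}$ and $\nabla w_n$ converges in $L^1_{\rm loc}$. The measure $Dw_\infty$ is symmetric with trace $\ell_\infty$. So $[w_\infty]=\theta\mathbf n$, which proves (4.7).

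Choose a unit vector $e$ with $e\cdot\mathbf n\ne0$ a.e. on $K_\infty$, and a cutoff $\zeta$ equal to $1$ near the support of $\varphi$. Theorem 2.3, with $z_n=\zeta\,w_n\cdot e$, gives $\varphi_n$ with $\nabla\varphi_n\to\nabla\varphi$ in $L^2$ and $\limsup\mathcal H^1(J_{\varphi_n}\setminus K_n)\le\mathcal H^1(J_\varphi\setminus K_\infty)$. Use $((u_n+\varphi_n)\circ\Phi^{-1},\Phi(E_n))$ in (4.1). For large $n$, $\Phi$ preserves length on $K_n$, and (4.8) follows. ∎

### 4.4. Classification

**Proposition 4.4.** Every blow-up limit has $\nabla u_\infty=0$.

*Proof.* We drop the index $\infty$.

*Step 1: no smooth Jordan curve $\gamma\subset\mathbb R^2\setminus K$ encloses a point of $K$.* The functions $F_k=\partial_1u^k-i\partial_2u^k$ are holomorphic off $K$, and $(w_1-iw_2)'=\sum_kF_k^2$ there. Thus
$$\ell(\operatorname{int}\gamma)=\int_\gamma w\cdot\mathbf n=-\operatorname{Im}\oint_\gamma z\sum_kF_k^2\,dz.\tag{4.9}$$
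Suppose first that $K$ has no point outside $\gamma$. Then $F_k\to0$ at infinity. It has no residue there, because $u$ and $\psi$ are single valued. So $F_k=O(|z|^{-2})$, and (4.9) vanishes.

Otherwise we use the second variation argument of [11]. Let $\chi$ be smooth, equal to $1$ on the inner side and to $0$ on the outer side of a thin closed collar $A$ of $\gamma$ that avoids $K$. Apply (4.8) to $\Phi=\mathrm{Id}+t\chi e_j$ and $t\varphi_j$, where $J_{\varphi_j}\subset K$. The coefficient of $t^2$ gives
$$\int\big(|\nabla\varphi_j|^2+2M_j\cdot\nabla\varphi_j+|\partial_ju|^2|\nabla\chi|^2\big)\ge0,$$
where
$$M_j=\partial_j\chi\,\nabla u-(\nabla u\cdot\nabla\chi)e_j-\partial_ju\,\nabla\chi.$$
Here $M_2=M_1^\perp$ and $|M_j|=|\nabla u||\nabla\chi|$. Adding the two inequalities, we get
$$\|\nabla\varphi_1+M_1\|_2^2+\|\nabla\varphi_2+M_2\|_2^2\ge\|M_1\|_2^2.\tag{4.10}$$

In complex notation, $M_1=-2F\bar\partial\chi$. Let $G=a+ib$ be the solution of $\bar\partial G=-F\bar\partial\chi$ that vanishes at infinity. It is smooth, holomorphic off $A$, and $O(1/|z|)$. We have the orthogonal decompositions $M_1=\nabla a+(\nabla b)^\perp$ and $M_2=(\nabla a)^\perp-\nabla b$. Hence equality holds in (4.10) for $\varphi_1=-a$ and $\varphi_2=b$, which are admissible by a cutoff at infinity.

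It follows that $(\nabla a)^\perp$ and $(\nabla b)^\perp$ are orthogonal to $\nabla\varphi$ for every test function with $J_\varphi\subset K$. Integrate by parts, with $\varphi$ multiplied by arbitrary cutoffs. This shows that $\partial_\tau G=0$, and so $G'=0$, a.e. on the jump set of every such scalar test function.

At least one of these jump sets has positive length outside $\gamma$. Indeed, cutoffs of truncations of the components of $u$ are test functions. If none of them jumps outside $\gamma$, then $u$ is in $W^{1,2}_{\rm loc}$ there, and is harmonic by (4.8). In that case $\nabla w$ is locally bounded outside $\gamma$, and truncations of $w$ supply the required function.

Hence $G=0$ on the outer side of $A$. The function $G+\chi F$ is holomorphic near $A$, so it vanishes there. Thus $-G$ extends $F$ holomorphically to the interior of $\gamma$, and (4.9) again vanishes.

*Step 2: $\psi$ is constant on $K$.* A component of $K\cap\overline B_R$ that misses $\partial B_R$ could be surrounded by a smooth Jordan curve avoiding $K$. Continua of finite length are arcwise connected. So, by Step 1, each point of $K\cap B_R$ is joined to $\partial B_R$ by a simple rectifiable arc in $K$.

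The function $\psi$ is constant on such an arc. To see this, take a small disc about an interior point of the arc. The subarc through that point divides the disc into two regions $U$ and $U'$. By (4.8), $\chi_U\nabla u$ is divergence free in the disc. So $\chi_U\nabla\psi=\nabla\psi_1$, with $\psi_1$ continuous by Morrey's lemma. Now $\psi_1$ is constant on $U'$ and $\psi-\psi_1$ is constant on $U$. Hence $\psi$ is constant on the subarc.

Let $z_1,z_2\in K\cap B_{R_0}$, and suppose $q=\psi^k(z_1)-\psi^k(z_2)\ne0$. Their arcs to $\partial B_R$ are disjoint. Take subarcs crossing $B_R\setminus \overline B_{R_0}$ and join them by a chord of $B_{R_0}$. Let $U$ be one side of the resulting cut of $B_R$. Put
$$\varphi=\chi_U\min\Big\{1,\frac{\log(R/|x|)}{\log(R/R_0)}\Big\}.$$
Stokes' formula gives $\int\nabla u^k\cdot\nabla\varphi=\pm q$. Moreover $\mathcal H^1(J_\varphi\setminus K)\le2R_0$, and $\|\nabla\varphi\|_2\to0$ as $R\to\infty$. So (4.8) yields $2tq\ge-4R_0$ for every real $t$, which is absurd.

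*Step 3: reduction to a half-line.* Assume $0\in K$, $\psi=0$ on $K$, and $\nabla u\not\equiv0$. Every circle about $0$ meets $K$. As in [5], Wirtinger's inequality gives, for a.e. $r$,
$$\mathcal D(B_r)=\int_{\partial B_r}\psi\cdot\partial_r\psi\le2r\|\partial_\tau\psi\|_{L^2(\partial B_r)}\|\partial_r\psi\|_{L^2(\partial B_r)}\le r\frac d{dr}\mathcal D(B_r).$$
So $\mathcal D(B_r)/r$ increases to a finite positive limit. By Lemma 4.3, this ratio is a positive constant for any blow-down, that is, any limit of rescalings by radii tending to infinity. Steps 1 and 2 apply to the blow-down, and equality holds in the display. After a rotation, $\psi=\xi\sqrt r\sin(\phi/2)$ for $0\le\phi\le2\pi$, with $\xi\ne0$. Therefore $K$ is the half-line $[0,\infty)\times\{0\}$. Its complement has a single colour, so $\theta=2$.

*Step 4: opening the crack.* Let
$$U=\{1<x_1<2,\ |x_2|<\delta+t(x_1-1)(2-x_1)\}.$$
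In the blow-up sequence, give $U$ the opposite colour and make $u_n$ constant there. The new energy in $\overline U$ is at most $2+Ct^2+8\delta$. The old energy has lower limit at least $2+\int_U|\nabla u|^2\ge2+ct$. For small $t$ and $\delta\ll t$, this contradicts (4.1). ∎

**Theorem 4.5.** In every blow-up limit, $\ell_\infty$ is the sum of the length measures of one or two lines, which may coincide. The colour changes across each line, counted with multiplicity. Moreover $\mathcal D(B_r(x))=o(r)$ as $r\to0$, locally uniformly in $x\in K$.

*Proof.* The last statement follows from Lemma 4.3 and Proposition 4.4. By (4.7), $\tau\otimes\tau\,\ell_\infty=\operatorname{cof}Dw_\infty$ is divergence free. So $\ell_\infty$ defines a stationary integral varifold.

Suppose first that it is a cone. List the directions $\xi_1,\dots,\xi_N$ of its rays in cyclic order, with double rays repeated. Between two repeated rays insert an empty sector of the opposite colour. The colours then alternate, so $N$ is even.

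If $N\ge6$, three consecutive directions, say $\xi_1,\xi_2,\xi_3$, span an angle of at most $2\pi/3$. Let $e$ bisect this angle. In $B_1$, replace the three radii by $[0,te]$ and the segments $[te,\xi_j]$. The new segment $[0,te]$ separates opposite colours, so it has weight one. The derivative of the length at $t=0$ is $1-\sum_{j\le3}e\cdot\xi_j\le-1/2$.

This gives a competitor for the blow-up sequence. On the region corresponding to a nonempty sector, use $a_n+\zeta(u_n-a_n)$. Here $a_n$ is the value of $u_n$ at a fixed point of the sector, and $\zeta$ is compactly supported in the sector and equals $1$ on most of its unit arc. For an empty sector use a constant. The Dirichlet energy tends to zero, and the mismatch on $\partial B_1$ has arbitrarily small length. This contradicts (4.1).

Thus $N\in\{2,4\}$. Since $\sum\xi_j=0$, the directions form opposite pairs.

For a general limit, apply this to its tangent cones and to a cone at infinity. The density is $1$ or $2$ at every point of $K_\infty$, and at most $2$ at infinity. If it equals $2$ somewhere, the monotonicity formula shows that the limit is a cone. Otherwise Allard's theorem [1] shows that $K_\infty$ is locally a segment. It is then a union of at most two disjoint lines. ∎

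## 5. Regularity of planar minimizers

### 5.1. Flat edge sets

Theorem 4.5 alone allows the approximating lines to turn slowly from scale to scale. Near a double line this could produce holes. We exclude it by controlling $w$ on the two outer sides.

**Proposition 5.1.** Let a blow-up sequence converge to $\{x_2=0\}$ with multiplicity $\theta$. For large $n$, the following holds in $Q_1$.

(i) If $\theta=1$, then $K_n$ is one graph, and it separates the two colours.

(ii) If $\theta=2$, then $K_n$ is the union of two graphs $f^-\le f^+$, and $\ell_n$ is the sum of their length measures. The two outer regions have the same colour, and the region between the graphs has the other colour. The values of $u_n$ in the upper region are at positive distance from those in the lower region.

*Proof.* We drop the index $n$. By Theorem 4.5 there is $\omega=\omega_n\to0$ such that, in $Q_5$, the set $K$ is within Hausdorff distance $\omega$ of the axis and
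$$\mathcal D(B_\rho)\le\omega^2\rho,\qquad|\nabla u|+|S|\le\omega d_K^{-1/2},\qquad|g|+|\nabla\mathcal N|+[\psi]_{C^{1/2}}\le\omega.$$

*Step 1: envelopes.* Let $\mathcal C^\pm=\{\pm y_2>\kappa|y_1|\}$. With $y$ ranging over $K\cap\overline Q_5$, put
$$f^+(t)=\max_y\,(y_2-\kappa|y_1-t|),\qquad f^-(t)=\min_y\,(y_2+\kappa|y_1-t|).$$
In $Q_4$, let $U^+=\{x_2>f^+\}$, $U^-=\{x_2<f^-\}$ and $U^0=\{f^-<x_2<f^+\}$.

The sets $U^\pm$ are connected and avoid $K$, so each has one colour. Integration along vertical lines gives $|u-u(\pm e_2)|\le C\omega$ on $U^\pm$. By Lemma 4.2, $U^+$ and $U^-$ differ either in colour or in their values. They are therefore disjoint, and $f^-\le f^+$.

Let $H$ be the set of points of $U^0\setminus K$ that have the colour of $U^+$ or of $U^-$. For $x\in U^0$, both cones $x+\mathcal C^\pm$ meet $K\cap\overline Q_5$. Let $s(x)$ be the supremum of $|y-x|$ over the points $y$ in these two intersections. Then $s(x)>0$ and $d_K(x)\le s(x)\le C\omega$. Call $x\in U^0\cap Q_3$ *dominant* if
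$$\sqrt{d_K(y)}\le2\sqrt{s(x)}+|y-x|\quad\text{for all }y\in H.\tag{5.1}$$
We will show that, for large $n$, no dominant point belongs to $H\cup K$.

*Step 2: for dominant $x$, with $s=s(x)$,*
$$w(x+2se_2)-w(x-2se_2)=\theta e_2+o(1),\tag{5.2}$$
*uniformly in $x$.*

Let $z=(x_1,f^+(x_1))$, so that $|z-x|\le s$. Let $\xi$ be the indicator function of the colour of $U^+$, multiplied by $\beta(u)$. Here $\beta=1$ if $\theta=1$. If $\theta=2$, then $\beta:\mathbb R^m\to[0,1]$ equals $1$ on $u(U^+)$ and $0$ on $u(U^-)$, and has Lipschitz constant independent of $n$. Thus $\xi=1$ on $U^+$, $\xi=0$ a.e. in $Q_4\setminus(U^+\cup H)$, and $|\nabla\xi|\le C|\nabla u|$.

Let $s\le r\le1/4$. By (5.1) and (4.5), $|H\cap Q_r(z)|\le Cr(s+r^2)$. Take $\eta_1$ supported in $I=(z_1-r,z_1+r)$ with $|\eta_1'|\le1$. Multiply it by a cutoff in $x_2$ to obtain $\eta$, supported in $Q_r(z)$, equal to $\eta_1$ on the graph of $f^+$, and with $|\nabla\eta|\le C$. Testing (4.2) with $\eta\xi$ gives
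$$\begin{aligned}\Big|\int_I\psi(t,f^+(t))\,\eta_1'\,dt\Big|&=\Big|\int_{U^+}(\nabla u-\nabla\mathcal N)\cdot\nabla\eta\Big|\\&\le C\int_{H\cap Q_r(z)}|\nabla u|+C\omega r^2\le C\omega r(\sqrt s+r).\end{aligned}$$
So $\psi(t,f^+(t))$ is within $C\omega r(\sqrt s+r)$ of a constant in $L^1(I)$. Its $C^{1/2}$ seminorm is at most $C\omega$. Hence the cube of its oscillation on $I$ is at most $C\omega^3r(\sqrt s+r)$. For $y$ on the graph of $f^+$ with $|y-z|\le1/4$, we obtain
$$|\psi(y)-\psi(z)|\le C\omega\big(s^{1/6}|y-z|^{1/3}+|y-z|^{2/3}\big).\tag{5.3}$$
When $|y-z|\le s$, this follows directly from the Hölder bound.

Let $\phi$ be the angle between $y-z$ and $e_2$. For $0<\alpha\le3/4$, the harmonic function
$$|y-z|^\alpha\cos(\alpha\phi)\tag{5.4}$$
is comparable to $|y-z|^\alpha$ above any graph through $z$. The maximum principle therefore extends (5.3) to $U^+\cap B_{1/4}(z)$. Interior estimates give
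$$|\nabla u(z+te_2)|\le C\omega\big(s^{1/6}t^{-2/3}+t^{-1/3}\big),\qquad s\le t\le2.$$
By (4.7), $\int_s^2|\nabla w(z+te_2)|\,dt\le C\omega$. The same argument applies in $U^-$. Since $w(x+e_2)-w(x-e_2)\to\theta e_2$, this proves (5.2).

*Step 3: a second blow-up.* Suppose that dominant points $x_n\in H\cup K$ exist along a subsequence. Rescale about $x_n$ by $s(x_n)$. By Theorem 4.5, the limit consists of one or two lines. They avoid $\mathcal C^\pm\setminus\overline B_1$. So they have slope at most $\kappa$ and cross the segment $[-e_2,e_2]$. By (5.2), their upward unit normals add up to $\theta e_2$. There are therefore exactly $\theta$ lines, and they are horizontal.

The rescaled edge sets contain points $y_n^\pm\in\mathcal C^\pm\cap\overline B_1$ with $\max|y_n^\pm|\to1$. By symmetry, assume $|y_n^+|\to1$. Then one line has positive height, and another has height $h\le0$. This is impossible if $\theta=1$. Step 4 below then proves (i), which we may now use.

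Let $\theta=2$. The strip between the two lines has the colour opposite to that of $U^\pm$. If $h<0$, the origin lies in this strip, contrary to $x_n\in H\cup K$.

If $h=0$, then $y_n^-\to0$. Rescale once more about the origin, by radii that tend to zero sufficiently slowly, and apply (i). Near the origin, the edge set is a single graph, and it contains $y_n^-\in\mathcal C^-$. The origin thus lies strictly above the graph and has the colour of the strip. This is the same contradiction.

*Step 4: conclusion.* Suppose $H\cap Q_2\ne\emptyset$. Then $\sqrt{d_K(x)}-(|x_1|-2)_+$ has a positive supremum on $H$. Any point of $H$ at which it exceeds half of this supremum is dominant. Hence $H\cap Q_2=\emptyset$. Every point of $U^0\cap Q_1$ is now dominant, so $U^0\cap Q_1$ avoids both $H$ and $K$.

If $\theta=1$, this means that $f^+=f^-$ on $(-1,1)$. If $\theta=2$, then $U^0\cap Q_1$ has the colour opposite to $U^\pm$. In both cases, the colour or the value of $u$ is discontinuous at each point of the graphs, so the graphs lie in $K$. The multiplicities follow from the colours. ∎

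### 5.2. A single graph

We first record a consequence of (4.3). Suppose that, in a square of side at most $2$, $\ell$ is the sum of the length measures of one or two graphs. Let $\tau_i(t)$ be their unit tangents pointing to the right. For $0<\alpha\le1$,
$$\mathcal D(B_\rho(y))\le\Lambda\rho^{1+\alpha}\ \text{ for all }y\in K,\ \rho>0\quad\Longrightarrow\quad\Big[\sum_i\tau_i\Big]_{C^{0,\alpha}}\le C(\Lambda+1),\tag{5.5}$$
where the discs lie in the square and the conclusion holds in a smaller concentric square.

Indeed, let $\eta$ be supported in an interval of length $\rho$, with $|\eta'|\le1$. Test (4.3) with $\eta(x_1)\zeta(x_2)e$, where $\zeta=1$ on the graphs above this interval and $\zeta$ is cut off at distance $\rho$ from them. We get $|\int\sum_i\tau_i\,\eta'\,dt|\le C\Lambda\rho^{1+\alpha}+C\rho^2$. Campanato's criterion gives (5.5).

**Lemma 5.2.** Let $x\in K$ and $r\le1$. Suppose that $K\cap Q_r(x)$ is the graph of one function $f$ and has multiplicity one. Then $\nabla u$ is continuous up to the graph from each side $U$, and
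$$\sup_{U\cap Q_{r/4}(x)}|\nabla u|\le C\big(1+r^{-1}\operatorname{osc}_U\psi\big).\tag{5.6}$$
Moreover $f\in C^{1,1}_{\rm loc}$, and $\vartheta=\arctan f'$ satisfies
$$\big|(\sin\vartheta)'-|\nabla u_{\rm below}|^2+|\nabla u_{\rm above}|^2\big|\le C.\tag{5.7}$$

*Proof.* Let $z\in K\cap Q_{3r/4}(x)$. By (4.6), the $C^{1/2}$ bound on $\psi$ and the barrier (5.4),
$$|\psi(y)-\psi(z)|\le Cr^{-1/4}|y-z|^{3/4}.$$
Hence $|\nabla u|\le C(rd_K)^{-1/4}$, and $\mathcal D(B_\rho(z))\le Cr^{-1/2}\rho^{3/2}$. By (5.5), $[\tau]_{C^{1/2}}\le Cr^{-1/2}$ in $Q_{r/2}(x)$.

By (4.6), the boundary values of $\psi$ are now of class $C^{1,1/2}$. The boundary Schauder estimate [17, Corollary 8.36] gives (5.6) and the continuity of $\nabla u$. Finally, test (4.3) with vertical fields and integrate by parts on each side. The terms carried by the graph give (5.7). ∎

### 5.3. Two graphs

Fix one rescaled minimizer as in Proposition 5.1(ii), with $|f^\pm|\le1/10$. Constants may now depend on it. Let $U^\pm,U^0\subset Q_1$ be the three regions, and put $h=f^+-f^-$. Lemma 5.2 applies to each graph wherever $h>0$.

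A narrow neck of $U^0$ could carry a large gradient. We show that it is always cheaper to pinch such a neck.

**Lemma 5.3.** The gradient of $u$ is bounded in $U^0\cap Q_{1/2}$.

*Proof.* *Step 1: the flux controls the gradient.* The flux through a vertical section is
$$q(t)=\int_{f^-(t)}^{f^+(t)}\partial_1u\,dx_2=\psi(t,f^+(t))-\psi(t,f^-(t))+\int_{f^-(t)}^{f^+(t)}\partial_1\mathcal N\,dx_2.$$
The last expression defines $q$ for every $t$ and shows that $|q|\le C\sqrt h$. Testing (4.2) with $\eta(x_1)\chi_{U^0}$ gives $|q'|\le Ch$.

Fix $|t|\le3/4$ with $h(t)>0$. The function
$$b(x)=\big((x_1-t)^2+4h(t)^2-(x_2-f^-(t))^2\big)^{1/2}$$
is comparable to $h(t)+|x_1-t|$ on $U^0$. It is superharmonic, being the square root of a positive harmonic function. By (4.6), $|\psi-\psi(t,f^-(t))|\le|q(t)|+Cb$ on $\partial U^0$, and hence in $U^0$. Apply (5.6) and interior estimates at the scale $h(t)/2$. This gives
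$$|\nabla u(t,x_2)|\le C\big(1+|q(t)|/h(t)\big)\quad\text{in }U^0.\tag{5.8}$$

*Step 2: choice of a neck.* Suppose that $A=|q(t_1)|/h(t_1)$ is very large for some $|t_1|\le1/2$, and put $q_1=q(t_1)$. We will fix a large $N$ and then take $A$ large in terms of $N$. The constants below depend on neither.

Let $I$ be the component containing $t_1$ of $\{|t|<3/4:\ h(t)<|q_1|/\sqrt A\}$. Then
$$\int_Ih\le\frac{2|q_1|}{\sqrt A},\qquad|q-q_1|\le\frac{|q_1|}4\ \text{ on }\overline I.\tag{5.9}$$
In particular $h>0$ on $\overline I$. By (5.8), $|\nabla u|\le C|q_1|/h$ in the part of $U^0$ over $I$.

The ratio $h(t)/(3/4-|t|)$ attains its minimum over $I$ at an interior point $t_0$. Put
$$h_0=h(t_0),\qquad\delta=\tfrac34-|t_0|,\qquad L=h_0^{3/2}/|q_1|.$$
Comparison with $t_1$ gives $h_0\le4\delta h(t_1)$. Together with $|q|\le C\sqrt h$, this yields
$$L\le4\delta/A,\qquad L^2\le h_0\le CL.$$
The choice of $t_0$ also gives $|h'(t_0)|\le h_0/\delta\le h_0/L$, and $h\ge h_0/2$ on $I\cap\{|t-t_0|\le NL\}$.

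Let $\varsigma=\sin\vartheta^+-\sin\vartheta^-$, where $\vartheta^\pm=\arctan(f^\pm)'$. It has the sign of $h'$ and is comparable to $h'$. In (5.7), the gradients in the outer regions enter with a favourable sign, so
$$\varsigma'\le C|q_1|^2/h^2\quad\text{on }I.\tag{5.10}$$
Where $\varsigma>0$, it follows that $(\varsigma^2)'\le C|q_1|^2h'/h^2$. Integrating, we get $h'\le Ch_0/L$ on $I\cap[t_0,t_0+NL]$. The symmetric bound holds to the left of $t_0$. Thus
$$h_0/2\le h(t)\le Ch_0\big(1+|t-t_0|/L\big)\quad\text{for }|t-t_0|\le NL.\tag{5.11}$$
The upper bound shows that this whole interval lies in $I$ when $A$ is large.

By (5.10), $\varsigma'\le Ch_0/L^2$ on this interval. Since $0<h\le Ch_0$ for $|t-t_0|\le2L$, we also obtain $|h'|\le Ch_0/L$ for $|t-t_0|\le L$.

*Step 3: pinching costs at most $Ch_0^2/L$.* Let $k(t)=h(t)(1-|t-t_0|/L)_+$. Deform $U^+$ by $x\mapsto x+sX(x)e_2$, where
$$X(x)=-k(x_1)\Big(1-\frac{x_2-f^+(x_1)}L\Big)_+.$$
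We have $|\nabla X|\le Ch_0/L\le C$ and $\partial_2X\ge0$. So the deformation is uniformly bi-Lipschitz for $0\le s\le1$ and for small $s<0$.

Let $O(s)$ be the Dirichlet energy of the transported function plus the length of the graph of $f^+-sk$. The energy in a disc of radius $CL$ is at most $CL$. Hence $|O''|\le Ch_0^2/L$ on $[0,1]$.

For small $s<0$, complete the deformation by stretching the vertical sections of $U^0$ affinely. The Dirichlet energy of $U^0$ over $|t-t_0|\le L$ is at most $Ch_0^2/L$, so it changes by at most $C|s|h_0^2/L$. By (4.3), the fidelity term changes by at most $C|s|h_0L\le C|s|h_0^2/L$. Minimality gives $O'(0)\le Ch_0^2/L$. Therefore $O(1)-O(0)\le Ch_0^2/L$.

Now take $s=1$, and keep $u$ unchanged on the remaining part $\{f^-<x_2<f^+-k\}$ of $U^0$. The total energy has grown by at most $Ch_0^2/L$, and the middle region has zero width at $t_0$.

*Step 4: pinching gains more.* Put $R=\int_{t_0+L}^{t_0+NL}dt/h$. In the middle region, for $t_0<x_1<t_0+NL$, add to $u$ the function
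$$\varphi(x_1)=q_1\int_{\max\{x_1,\,t_0+L\}}^{t_0+NL}\frac{dt}{h(t)}.$$
Its discontinuity at $t_0$ costs no length. By (5.9), the Dirichlet energy changes by
$$\int_{t_0+L}^{t_0+NL}\big(2q\cdot\varphi'+h|\varphi'|^2\big)dt\le-\tfrac12|q_1|^2R.$$
After projection onto the ball of radius $\|u_0\|_\infty$, the fidelity term grows by at most $C|q_1|R\int_Ih\le\frac14|q_1|^2R$. Minimality therefore requires $|q_1|^2R\le Ch_0^2/L$. On the other hand, (5.11) gives
$$|q_1|^2R\ge c\,\frac{h_0^2}L\log\frac{N+1}2.$$
For large $N$ this is a contradiction. So $|q|/h$ is bounded for $|t|\le1/2$, and (5.8) proves the lemma. ∎

**Proposition 5.4.** Near the centre of $Q_1$, the gradient of $u$ is bounded, and there are $f_1,f_2\in C^{1,1}$ with $f^+=\max\{f_1,f_2\}$ and $f^-=\min\{f_1,f_2\}$.

*Proof.* We shrink the square as needed. As in Lemma 5.2, $|\nabla u|\le Cd_K^{-1/4}$ in $U^\pm$. By Lemma 5.3 and (5.5), the function
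$$\tau^++\tau^-=2\cos\gamma\;e^{i\bar\vartheta},\qquad\bar\vartheta=\tfrac12(\vartheta^++\vartheta^-),\qquad\gamma=\tfrac12|\vartheta^+-\vartheta^-|,$$
belongs to $C^{1/2}$. So $\bar\vartheta$ and $\gamma$ have representatives in $C^{1/4}$. Let $Z_0=\{h=0,\ \gamma=0\}$ be the set of tangential contacts.

Near a zero of $h$ outside $Z_0$, we have $|h'|\ge c$ a.e. There, $\{h=0\}$ is a null set, and by Rolle's theorem no component of $\{h>0\}$ has both endpoints nearby. Such a zero is therefore isolated, and $h'$ changes sign across it.

On each component of the complement of $Z_0$, exchange the labels of the two graphs at each of these isolated zeros. We obtain Lipschitz functions $f_1,f_2$ with tangent angles $\vartheta_{1,2}=\bar\vartheta\pm\tilde\gamma$, where $\tilde\gamma$ is continuous and $|\tilde\gamma|=\gamma$. Hence $f_1,f_2\in C^{1,1/4}$.

Next we bound $\nabla u$ in $U^+$. Fix a point of the graph of $f^+$. It lies on the graph of some $f_i$, and $U^+$ lies above that graph. In suitable coordinates centred at the point, $U^+\subset\{y_2>-C|y|^{5/4}\}$ locally. Subtract from $\psi$ the affine function determined by $\psi(0)$ and $\nabla\mathcal N(0)$ through (4.6). The difference is $O(|y|^{5/4})$ on the graph of $f^+$.

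With $\phi$ the angle from the $y_2$-axis, consider the harmonic function
$$b=y_2-C_1|y|^{5/4}\cos(5\phi/4).$$
Since $\cos(5\pi/8)<0$, for large $C_1$ we have $|y|^{5/4}\le b\le C|y|$ in $U^+$ near $0$. The maximum principle gives $|\psi(y)-\psi(0)|\le C|y|$, uniformly in the chosen point. Interior estimates now bound $\nabla u$ in $U^+$. The same argument applies in $U^-$.

By (5.5) with $\alpha=1$, the sum $\sin\vartheta_1+\sin\vartheta_2$ is Lipschitz. The difference $\sin\vartheta_1-\sin\vartheta_2$ is continuous and vanishes on $Z_0$. By (5.7), it is uniformly Lipschitz on the complementary intervals. It is therefore Lipschitz too, and $f_1,f_2\in C^{1,1}$. ∎

### 5.4. Crossings

**Proposition 5.5.** Suppose that no blow-up limit centred at $x\in K$ is a simple or double line. Then near $x$ the gradient is bounded, and $K$ consists of two $C^{1,1}$ curves of multiplicity one that cross transversally. The limits of $u$ at $x$ from opposite sectors are different.

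*Proof.* Take $x=0$. The family of blow-up limits at $0$ is compact and closed under taking tangent cones at $0$. By Theorem 4.5, each member is therefore a pair of lines through $0$, with angles in $[\alpha,\pi-\alpha]$ for some fixed $\alpha>0$.

Apply Proposition 5.1(i) at the points of the four rays. By compactness and a diagonal argument, near each small $y\in K\setminus\{0\}$ the set $K$ is a single, nearly radial graph on a scale comparable to $|y|$. So, near $0$, $K$ consists of four arcs issuing from $0$, and $|y|$ is a bi-Lipschitz parameter on each. By (4.6), $|\psi(y)-\psi(0)|\le C|y|$ on $K$.

Let $M(r)=\sup_{B_r}|\psi-\psi(0)|$. Each component of $B_r\setminus K$ lies in a sector of opening at most $\pi-\alpha$, with vertex at distance $o(r)$ from $0$. Compare $\psi$ with a positive harmonic function that is homogeneous of degree $\beta=\pi/(\pi-\alpha/2)>1$. For fixed $t\in(0,1)$ we get
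$$M(tr)\le C(t+o(1))^\beta M(r)+Cr.$$
Choosing $t$ small and iterating gives $M(r)\le Cr$. By (5.6), (5.7) and interior estimates, the gradient and the curvatures of the four arcs are bounded. Their tangent rays at $0$ form two lines, so opposite arcs join to form $C^{1,1}$ curves.

Suppose the limits in two opposite sectors agreed. Then $u$ would be Lipschitz on their union, and would extend to a Lipschitz function near $0$. Cut off the tips of the other two sectors by chords at scale $r$. Give these tips the opposite colour and the extended function. This saves length $cr$ at a bulk cost of $Cr^2$, a contradiction. ∎

### 5.5. Proofs of the main results

*Proof of Theorem 1.3.* Let $x\in K$. If some blow-up limit at $x$ is a simple line, apply Proposition 5.1(i) and Lemma 5.2. If one is a double line, apply Propositions 5.1(ii) and 5.4. Otherwise apply Proposition 5.5.

Let $\Omega$ be a rectangle. Reflect $u_0$, $u$ and $E$ to a $3\times3$ array of copies of $\Omega$. No jump is created, so the reflected pair has energy $9\min\mathcal E$. Every pair on the array has at least this energy. The reflected pair is thus a minimizer, and the local result holds near $\overline\Omega$.

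At a point of a side, the blow-up limit is symmetric about that side. It cannot be a line along the side, because Lemma 4.2 requires different colours or different values in the two half-planes. Nor can it be a cross. The reflection would then exchange either two adjacent sectors, which have different colours, or two opposite sectors, which have different limits. So it is a line orthogonal to the side. At a corner this is impossible. Compactness of $\overline K$ completes the proof. ∎

*Proof of Corollary 1.4.* (a) Let $E=E_1\triangle\cdots\triangle E_k$. At $\mathcal H^{d-1}$-a.e. point of $\bigcup_i\partial^*E_i$, the number of these boundaries through the point is odd exactly when the point lies in $\partial^*E$. Otherwise this number is at least two. Hence $\ell\le\sum_i\mathcal H^{d-1}\llcorner\partial^*E_i$, and $\mathcal E(u,E)\le\mathcal E^k(u,E_1,\dots,E_k)$. Theorem 3.3, with all but the first set empty, gives $\inf\mathcal E^k\le\min\mathcal E$. All the assertions follow.

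(b) It suffices to show that $\{h=0\}$ is a null set in the setting of Proposition 5.4. Otherwise $Z_0$ has positive measure. Let $t_0$ be a density point of $Z_0$, and put $x=(t_0,f_1(t_0))$. The Lipschitz function $f_1'-f_2'$ vanishes on $Z_0$. So $|h'|=o(r)$ and $h=o(r^2)$ for $|t-t_0|\le2r$.

Choose $t_\pm\in Z_0$ with $t_\pm=t_0\pm r+o(r)$. For small fixed $\delta>0$, put $\phi(t)=\delta(t-t_-)(t_+-t)$ and
$$V=\{t_-<x_1<t_+,\ f^--\phi<x_2<f^++\phi\}.$$
For a.e. choice of $t_0$ there is a constant $a$ with $\int_V|u_0-a|^2=o(r^3)$. This is clear if $u_0$ is continuous. If $u_0\in W^{1,1}\cap L^\infty$, take for $a$ the Lebesgue value at $x$ of its trace on the graph $\Gamma$ of $f_1$. Vertical integration gives, for a.e. $t_0$,
$$\int_V|u_0-a|\le Cr^2\Big(\int_{B_{Cr}(x)}|\nabla u_0|+\int_{\Gamma\cap B_{Cr}(x)}|u_0-a|\,d\mathcal H^1\Big)=o(r^3).$$

Give $V$ the colour opposite to $U^\pm$, and set $u=a$ there. The Dirichlet energy does not increase. The length grows by at most
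$$\int\big(|h'||\phi'|+|\phi'|^2\big)\le C\delta^2r^3+o(r^3).$$
The limits of $u$ at $x$ from $U^+$ and $U^-$ differ, so at least one of them differs from $a$. The fidelity term therefore drops by at least $c\delta r^3-o(r^3)$. For small $\delta$ this contradicts minimality. Thus $\mathcal H^1(K\setminus\partial^*E)=0$, and by (a) the pair $(u,E)$ minimizes $\mathcal E^1$. ∎

## Appendix A. Minimizers with prescribed edges

The following example shows that Theorem 1.3 cannot be improved to $C^2$, and that crossings occur at every angle.

**Proposition A.1.** Let $d=p=2$ and $m=1$. Let $A_1,A_2\Subset\Omega$ be open sets whose $C^{1,1}$ boundaries meet transversally. Put $u_0=M(\chi_{A_1}+2\chi_{A_2})$ and $E_0=A_1\triangle A_2$. For large $M$, the minimizers of $\mathcal E$ are exactly $(u_0,E_0)$ and $(u_0,\Omega\setminus E_0)$.

*Proof.* Let $P=\operatorname{Per}(A_1)+\operatorname{Per}(A_2)$. A minimizer $(u,E)$ has energy at most $\mathcal E(u_0,E_0)=\nu P$. As $M\to\infty$, we have $u/M\to\chi_{A_1}+2\chi_{A_2}$ and $\nabla u/M\to0$ in $L^2$. A Γ-limit is lower semicontinuous, so any limit of $(u/M,E)$ has weighted length at most $P$. Its phase boundary must then be $\partial A_1\cup\partial A_2$. After passing to complements if necessary, $|E\triangle E_0|\to0$.

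Choose compactly supported Lipschitz fields $Y_i$, equal to the inner normal on $\partial A_i$, with $|Y_i|<1$ elsewhere. For $k=i+2j$, with $i,j\in\{0,1\}$, put
$$X_k=(i-\tfrac12)Y_1+(j-\tfrac12)Y_2,\qquad R_k=\{u_0=kM\}.$$
By transversality, $|X_k|\le1-c$ for some $c>0$. Also $-\sum_k\int_{R_k}\operatorname{div}X_k=P$.

Let $\beta_0,\dots,\beta_3$ be a $1$-Lipschitz partition of unity on $\mathbb R$, with $\beta_k=1$ within $M/4$ of $kM$. Put $\rho_k=\beta_k(u)\chi_E$ for $k=1,2$, and $\rho_k=\beta_k(u)\chi_{\Omega\setminus E}$ for $k=0,3$. Let $\rho=1-\sum_k\rho_k$ and $\Xi=\sum_k\rho_kX_k$.

On $E$, the pair $(\Xi,\rho)$ is a convex combination of $(X_1,0)$, $(X_2,0)$ and $(0,1)$. Off $E$, it is a convex combination of $(X_0,0)$, $(X_3,0)$ and $(0,1)$. Hence $|[\Xi]|+c|[\rho]|$ is at most $1$ on $\partial^*E$, and at most $2$ on $J_u\setminus\partial^*E$.

Let $B=\{|u-u_0|>M/4\}$. Off $B$ we have $\nabla\rho_k=0$ and $\sum_k|\rho_k-\chi_{R_k}|=\rho$. The measure $\operatorname{div}\Xi$ has total integral zero, and so
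$$\ell(\Omega)\ge P+c|D\rho|(\Omega)-C\int_\Omega\rho-C\int_B(1+|\nabla u|).$$
The set $\{\rho>0\}$ lies in $B\cup(E\triangle E_0)$, whose measure tends to zero. By the Sobolev–Poincaré inequality, $C\int\rho\le\frac c2|D\rho|(\Omega)$ for large $M$. Young's inequality and $|B|\le16M^{-2}\int|u-u_0|^2$ control the last term. We obtain
$$\mathcal E(u,E)\ge\nu P+\frac{\nu c}2|D\rho|(\Omega)+\frac12\int_\Omega|u-u_0|^2\,dx.$$
Therefore $u=u_0$ and $\rho=0$, which gives $E=E_0$. ∎
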